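# On the oracle complexity of contracting gradient flows: bounded overshoot does not guarantee acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction of the gradient flow in a uniformly bounded Riemannian metric extends the stability guarantees of strong convexity to nonconvex costs, at the price of an overshoot $c$. We ask whether it also extends Nesterov's acceleration. Let $\kappa$ be the ratio of the smoothness constant to the contraction rate. When $c=1$, about $\sqrt\kappa$ gradient evaluations halve the distance to the minimizer. We show that for every $\theta<1$ there is a fixed overshoot, independent of $\kappa$ and of the dimension, at which $\kappa^\theta$ evaluations are needed for all large $\kappa$. The bound holds for randomized algorithms with access to derivatives of all orders. At an overshoot polylogarithmic in $\kappa$, gradient descent is optimal up to logarithmic factors.

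**Keywords:** gradient flows, contractivity, incremental stability, acceleration, oracle complexity

## I. Introduction

Strong convexity has a dynamical consequence and an algorithmic one. Any two trajectories of the gradient flow approach each other exponentially, and momentum reduces the cost of minimization from about $\kappa$ to about $\sqrt\kappa$ gradient evaluations [1]. The Polyak–Łojasiewicz inequality (PŁI) retains exponential decay of the cost [2], but it says nothing directly about pairs of trajectories. Yue, Fang and Lin [3] showed that it does not allow acceleration by deterministic first-order methods; see [4] for other Łojasiewicz exponents.

Contraction theory [5] offers an intermediate hypothesis. Wensing and Slotine [6] proposed contraction of the gradient flow in a state-dependent metric as a replacement for convexity. Oliveira, de Oliveira, Sznaier and Sontag [7] constructed such metrics from generalized Łojasiewicz inequalities. They singled out metrics bounded above and below, which make the flow incrementally exponentially stable. The resulting estimate differs from that of a strongly convex cost only by a constant factor, the overshoot. This leads to the question of whether the complexity of minimization also changes only by a factor depending on the overshoot.

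To our knowledge, existing results do not decide this. Acceleration has been proved under quasar-convexity and aiming conditions [8], [9], [10], which constrain the direction of the gradient. The obstruction in [11] comes from the curvature of an underlying manifold. The lower bound of [3] uses a chain whose overshoot must grow polynomially with its length (Remark 1), so it does not apply when the overshoot is bounded.

This paper makes three contributions.

1. We prove that minimization under overshoot $c$ requires $\kappa^{1-c^{-a}}/(2c\log_2^2\kappa)$ queries for all large $c$, where $a>0$ is an absolute constant. Hence no exponent below $1$ is achievable for all overshoots, however the prefactor depends on $c$.
2. We determine the complexity up to logarithmic factors when $c$ is a suitable power of $\log\kappa$. It is that of gradient descent.
3. We equip the hard instances with smooth contraction metrics satisfying $I\preceq M\preceq c^2I$. The instances are also strongly convex near the minimizer and outside a ball, so they fall under Theorem 2 of [7].

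## II. Preliminaries

### A. Stability Notions and Contraction Metrics

For a smooth cost $f$ on a Euclidean space, let $\varphi(t,y)$ be the flow of $\dot y=-\nabla f(y)$. Norms are Euclidean unless marked otherwise, and $v_+=\max\{v,0\}$. The flow is *incrementally exponentially stable* (IES) with rate $\nu$ and overshoot $c$ if

$$\|\varphi(t,y)-\varphi(t,y')\|\le c\,e^{-\nu t}\|y-y'\|\qquad\text{for all }y,y'\text{ and }t\ge0.\tag{1}$$

A $C^1$ field $M$ of positive definite matrices is a *contraction metric* with rate $\nu$ if

$$\dot M-\nabla^2f\,M-M\,\nabla^2 f\preceq-2\nu M\tag{2}$$

everywhere, where $\dot M$ is the derivative along the flow. If also $I\preceq M\preceq c^2I$, then (1) holds [7, Prop. 2]. In that case all trajectories converge to the unique minimizer $y^*$, and we write $f^*=f(y^*)$.

**Definition 1.** The class $\mathcal F(\kappa,c)$ consists of the $C^\infty$ functions, in any finite dimension, that satisfy $\|\nabla^2f\|\le1$ and admit a contraction metric with rate $1/\kappa$ and $I\preceq M\preceq c^2I$.

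In particular, $\mathcal F(\kappa,1)$ is the class of smooth functions with $\kappa^{-1}I\preceq\nabla^2f\preceq I$.

### B. Oracle Complexity

A *query* at a point returns the value of $f$ and all its derivatives there. An algorithm is given $\kappa$, $c$ and a starting point $y_0$. It may be randomized and may query anywhere. It *succeeds* if its output $\hat y$ satisfies $\|\hat y-y^*\|\le\frac12\|y_0-y^*\|$.

**Definition 2.** $\mathcal N(\kappa,c)$ is the least $N$ such that, in every dimension, some algorithm making at most $N$ queries succeeds with probability at least $1/2$ on every $f\in\mathcal F(\kappa,c)$.

Nesterov's method gives $\mathcal N(\kappa,1)=O(\sqrt\kappa\log\kappa)$ [1].

### C. Consequences of Contractivity for the Cost

**Proposition 1.** *If (1) holds, then for all $y,y'$,*

$$\|\nabla f(y)\|^2\ge\frac{2\nu}{c^2}\,(f(y)-f^*),\qquad f(y)-f(y')\le c^2\|\nabla f(y)\|\,\|y-y'\|.\tag{3}$$

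*Proof.* By (1), the Jacobian of $\varphi(t,\cdot)$ has norm at most $ce^{-\nu t}$. It maps $\nabla f(y)$ to $\nabla f(\varphi(t,y))$, so

$$f(y)-f(\varphi(t,y))\le c^2\|\nabla f(y)\|^2\min\{t,1/(2\nu)\}.$$

Letting $t\to\infty$ gives the first inequality.

For the second we use an interpolation from the Eulerian calculus of [12]. The derivative of $\lambda\mapsto f(\varphi(\lambda t,\,y'+\lambda(y-y')))$ is at most

$$-t\|\nabla f\|^2+c\|\nabla f\|\,\|y-y'\|\le c^2\|y-y'\|^2/(4t).$$

Thus $f(\varphi(t,y))-f(y')\le c^2\|y-y'\|^2/(4t)$. Add the two estimates and minimize over $t$. ∎

**Remark 1.** In chains such as that of [3], $N$ coordinates of unit size each release about a unit of cost, starting from a point where the gradient has norm $O(1)$. The second inequality in (3) then forces $c\gtrsim N^{1/4}$. To keep the overshoot bounded, we will use coordinates of many different sizes.

## III. Contraction Metrics and Acceleration

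### A. A Nearly Linear Lower Bound

**Theorem 1.** *There are absolute constants $a>0$ and $c_0$ such that, for all $c\ge c_0$ and $\kappa\ge4$,*

$$\frac{\kappa^{\,1-c^{-a}}}{2c\log_2^2\kappa}\;\le\;\mathcal N(\kappa,c)\;\le\;\big\lceil c^2\kappa\log(4c^2\kappa)\big\rceil .$$

*Gradient descent achieves the upper bound. Both bounds remain true if the metric in Definition 1 is replaced by the weaker requirement (1) with $\nu=1/\kappa$.*

The proof is deferred to the appendix. Fixing a large $c$, or taking $c=(\log\kappa)^{1/a}$, gives the following.

**Corollary 1.** *For every $\theta<1$ there is a constant $c$ such that $\mathcal N(\kappa,c)\ge\kappa^\theta$ for all large $\kappa$. For $c=(\log\kappa)^{1/a}$ and large $\kappa$, the complexity $\mathcal N(\kappa,c)$ is within a factor $(\log\kappa)^{O(1)}$ of $\kappa$.*

### B. Hard Instances with Uniformly Bounded Metrics

The lower bound rests on a family whose overshoot does not depend on its length.

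**Theorem 2.** *There is an absolute constant $A\ge1$ with the following property. Let $\Lambda\ge9$, let $m\ge1$ be an integer, and put $q=2+9/\Lambda$ and $n=2^{m+1}-1$. In a dimension polynomial in $\Lambda$ and $q^m$, there is a function in*

$$\mathcal F(\Lambda^Am^2q^m,\ \Lambda^A)$$

*such that every algorithm that starts at $0$ and makes fewer than $n$ queries succeeds with probability at most $1/4$ on some rotation of it. The function is strongly convex near its minimizer and outside a ball.*

The function is defined in Section IV and analyzed in the appendix. The mechanism is as follows. A clock variable $s$ advances slowly and drives $n$ hidden coordinates $x_1,\dots,x_n$ to their targets, one at a time. Gates prevent a query from revealing more than one new coordinate. The targets have the sizes of the gaps of a Cantor set. As a result, whether the clock has run ahead of the coordinates can be tested by a function $d(s,x)$ whose Lipschitz constant does not depend on $n$. Where $d\le0$ the gates have no effect, and expansion is bounded.

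The difficulty is that contraction must also hold where $d>0$. A simple penalty on $d$ would make trajectories approach $\{d=0\}$ through all length scales, and each scale could multiply the overshoot by a constant. We therefore add a variable $\rho$ that records the size of the violation and pushes the state past the boundary. Every trajectory then leaves the penalized region within a bounded time and never returns.

### C. Discussion

Chains that reveal one coordinate per query go back to [1]. Gated nonconvex chains and random rotations are used in [13], [14], and a radial far field also appears in [15]. The new part here is making such a chain globally contracting, with a metric whose bounds are independent of its length.

The result has limits. The constants are not optimized, and Theorem 1 says nothing about overshoots close to $1$. It also does not determine the exact exponent for a fixed $c$. The metric is part of the promise and is not given to the algorithm. Finally, our metric is matrix-valued, so the complexity under the scalar metrics $e^{2g(f)}I$ of [7] remains open.

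## IV. Example

We now define the function of Theorem 2. Throughout, $\delta>0$ is a sufficiently small absolute constant. The symbols $C$ and $O(\cdot)$ denote constants independent of $\delta$, $\Lambda$, $m$ and the dimension, while $C_\delta$ may depend on $\delta$ only.

### A. Lengths and Parameters

Define finite sequences by $B_0=(1)$ and $B_l=(B_{l-1},B_{l-1},q^l)$. Write $B_m=(r_1,\dots,r_n)$, and put $s_0=0$, $s_j=r_1+\dots+r_j$ and $T=s_n=s_{n+1}$. Then

$$s_{k+1}-s_{i-1}\le\Lambda\max_{i\le j\le k}r_j\qquad(1\le i\le k\le n).\tag{4}$$

Indeed, a run with largest entry $q^l$ lies in at most two copies of $B_l$, each of sum at most $q^{l+1}/(q-2)$. The next entry is at most $q^{l+1}$, so the total is at most $9q^l/(q-2)$. We also have $r_n=q^m$, $T\le\Lambda r_n$ and $\sum_jr_j^2\le2r_n^2$.

Set

$$\beta=\frac{5\Lambda}{\delta},\quad\varepsilon=\beta^{-3},\quad\eta=\beta^{-4},\quad R=\beta^{10}T,\quad K=10\log R,\quad\sigma=\frac{\beta^{-23}}{K}.$$

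Taking $\delta$ small makes $\beta$ large, and $K\ge\log(4R/\sigma)$.

Fix a smooth $h$ with $h=0$ on $(-\infty,0]$, $h=1$ on $[1,\infty)$, $0\le h'\le2$ and $h'$ unimodal. Let $P$ vanish on $(-\infty,0]$ and satisfy $P''(v)=h(2v/\sigma)$. Then $P$ is convex and $(v-\sigma/2)_+\le P'(v)\le v_+$.

### B. The Chain

For $s\in\mathbb R$ and $x\in\mathbb R^n$, let

$$\gamma_j(s)=r_j\,h\Big(\frac{4(s-s_{j-1})}{r_j}-2\Big),\qquad p_j=\beta\gamma_j'(s)\in[0,8\beta],\qquad z_j=x_j-\beta\gamma_j(s).$$

The function $\gamma_j$ rises from $0$ to $r_j$ on the *$j$th ramp* $[s_j-r_j/2,\ s_j-r_j/4]$. The ramps are disjoint.

Choose smooth functions $e_j$ with $e_j(0)=e_j'(0)=0$ and $0\le e_j''\le1$ such that:

- $e_j''=1$ on $[-4\beta r_j,-1]$, and $e_j''\ge\eta$ on $[-1,-\frac12]$;
- $e_j''=\eta$ on $[-\frac12,4\beta r_j]$, and $e_j''\le\eta$ on $[0,\infty)$;
- $e_j''=0$ outside $[-5\beta r_j,5\beta r_j]$.

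Thus a coordinate below its target is restored much faster than one above it. Define

$$\ell(s)=-\sigma s+\eta P(-s)+P(s-T),\qquad E_0(s,x)=\ell(s)+\sum_je_j(z_j).$$

### C. The Gates and the Penalty

With $u_j=\min\{x_j/\beta,\ r_j\}$, let

$$N_i=\max_{j\ge i}\,(u_j)_+,\qquad D_i=\max_{j\ge i}\,(\gamma_j(s)-u_j)_+,$$

$$d(s,x)=\max_{1\le i\le n}\{s-s_i-4\Lambda N_i+\delta D_i\}.\tag{5}$$

Directly from the definition, for $v\ge0$,

$$v\le d(s+v,x)-d(s,x)\le(1+8\delta)v,\qquad|d(s,x)-d(s,x')|\le\delta\|x-x'\|_\infty.\tag{6}$$

**Lemma 1.** *For each $\lambda>0$ there is a smooth function $d_\lambda(s,x)$ with*

$$|d_\lambda-d|\le\lambda,\qquad1\le\partial_sd_\lambda\le1+8\delta,\qquad\|\nabla_xd_\lambda\|\le\delta,\qquad\|\nabla^2d_\lambda\|\le C/\lambda .$$

*Its value does not change when a coordinate with $|x_j|\le\lambda$ is replaced by $0$.*

Put $\bar s_j=s_{j-1}+r_j/4$. The gates and the gated chain are

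$$g_j(x)=h\Big(\frac12-\frac{8}{r_j}\,d_{r_j/16}(\bar s_j,x)\Big),\qquad E(s,x)=\ell(s)+\sum_je_j\big(x_j-\beta\gamma_j(s)g_j(x)\big).$$

By Lemma 1,

$$g_j(x)=1\ \text{ if }\ d(\bar s_j,x)\le-r_j/8,\qquad g_j(x)=0\ \text{ if }\ d(\bar s_j,x)\ge r_j/8.\tag{7}$$

The penalty is a smooth version of $\frac12d_+^2$. With $\sigma_k=2^k\sigma$, let

$$\Psi_k(v)=\int_0^v u\Big[h\Big(\frac u{\sigma_k}-1\Big)-h\Big(\frac u{\sigma_{k+1}}-1\Big)\Big]du,\qquad H=\sum_{k\ge0}\Psi_k\circ d_{\delta\sigma_k}.$$

### D. The Cost

The state is $y=(s,\rho,x,w)\in\mathbb R\times\mathbb R\times\mathbb R^n\times\mathbb R^{n'}$. The variable $w$ only provides room for a random rotation. With $\Omega(x)=\sum_jP(|x_j|-2\beta r_j)$, define

$$\begin{aligned}F(y)={}&\varepsilon E(s,x)+3H(s-\rho,x)+4H(s+\rho/2,x)\\&+\tfrac12(\rho-\sigma/\delta)^2+KP(\sigma-\rho)+K\Omega(x)+\tfrac12\varepsilon\eta\|w\|^2,\end{aligned}$$

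$$f(y)=h(3-\|y\|/R)\,F(y)+A_0K\,P(\|y\|-R).\tag{8}$$

Here $A_0\ge1$ is a large constant depending only on $\delta$. The function in Theorem 2 is a positive multiple of $f$.

## V. Conclusion

A uniformly bounded contraction metric gives a nonconvex gradient flow the incremental stability of a strongly convex one, but it does not give the same oracle complexity. The exponent of $\kappa$, which is at most $1/2$ without overshoot, tends to $1$ as the overshoot grows. Any guarantee of Nesterov's rate for contracting gradient systems must therefore restrict the overshoot or use further structure.

## VI. Appendix

### A. Proof of Lemma 1

We use the Lasry–Lions theorem [16], [17] in the following form. If $g$ is $L$-Lipschitz on a Euclidean space and $\mu>0$, then

$$y\mapsto\sup_{y'}\inf_{y''}\Big\{g(y'')+\frac{\|y''-y'\|^2}{4\mu}-\frac{\|y'-y\|^2}{2\mu}\Big\}$$

is within $L^2\mu$ of $g$ and has a $(1/\mu)$-Lipschitz gradient.

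Apply this to the $2$-Lipschitz function $d$ with $\mu=\lambda/16$, and then mollify at radius $\lambda/8$. Both operations preserve order, and both commute with translations and with adding constants. The result $\tilde d$ therefore inherits the stated first-derivative bounds from (6). It also satisfies $|\tilde d-d|\le\lambda/2$ and $\|\nabla^2\tilde d\|\le16/\lambda$.

Let $\phi(v)=\int_0^vh(|u|/\lambda-1)\,du$ and $d_\lambda(s,x)=\tilde d(s,\phi(x_1),\dots,\phi(x_n))$. We have $\phi=0$ on $[-\lambda,\lambda]$, $|\phi(v)-v|\le2\lambda$, $|\phi'|\le1$ and $|\phi''|\le2/\lambda$. By (6), the substitution adds an error of at most $2\delta\lambda$. The additional Hessian term is diagonal, with entries of size at most $2\delta/\lambda$. ∎

### B. Derivative Bounds

**Lemma 2.**

*(i) The Hessians of $E$ and $E_0$ have norm at most $C\beta^2$, and $\|\nabla(E-\ell)\|\le C\beta^2T$. Moreover, $E=E_0$ near every point with $d\le0$, and $\|\nabla E-\nabla E_0\|_\infty\le C\beta^2d_+$.*

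*(ii) $H$ is smooth, vanishes where $d\le0$, and satisfies $\|\nabla^2H\|\le C_\delta$ and*

$$0\le\partial_sH\le Cd_+,\qquad\partial_sH=d_++O(\delta d_++\sigma),\qquad\|\nabla_xH\|\le\delta\,\partial_sH.$$

*Proof.* (i) For $j<k$, (6) gives $d(\bar s_k,x)-d(\bar s_j,x)\ge(r_j+r_k)/4$. By (7), at any point all but at most one of the $g_j$ are locally constant. The same holds for the $\gamma_j$. Hence all but two terms of the sum contribute only a diagonal Hessian with entries in $[0,1]$. For the other two, use $|e_j'|\le5\beta r_j$ and the bounds $C\beta$ and $C\beta/r_j$ on the first and second derivatives of $\beta\gamma_jg_j$. This gives the first three bounds.

If the $j$th terms of $E$ and $E_0$ do not agree near $(s,x)$, then $s\ge\bar s_j+r_j/4$ and $d(\bar s_j,x)\ge-r_j/8$. Hence $r_j\le8d(s,x)$. Each such term has a gradient of size at most $5\beta r_j$ along the $x_j$-axis, plus a part of size $C\beta^2r_j$ that is nonzero for at most two indices. The remaining claims follow.

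(ii) The function $\Psi_k'$ is nonnegative and supported in $[\sigma_k,4\sigma_k]$, with $|\Psi_k''|\le C$ and $\sum_k\Psi_k'(v)=v_++O(\sigma)$. The $k$th term of $H$ vanishes if $d\le\sigma_k/2$, so the sum is locally finite. That term is locally constant unless $\sigma_k/2\le d\le5\sigma_k$, which holds for at most four $k$. For these $k$ we have $\Psi_k'(d_{\delta\sigma_k})=\Psi_k'(d)+O(\delta d)$. The chain rule and Lemma 1 give the claims. ∎

**Lemma 3.** *We have $\|\nabla^2f\|\le C_\delta K$ everywhere, $\nabla^2f\succeq-C_\delta I$ for $\|y\|\le2R$, and $\nabla^2f\succeq I$ for $\|y\|\ge2R$. For $\|y\|\ge R$, the radial derivatives of $F$ and $f$ are at least $1$.*

*Proof.* The terms of $F$ that do not involve $E$ or $H$ are convex. Lemma 2 therefore gives $-C_\delta I\preceq\nabla^2F\preceq C_\delta KI$. Since $F(0)$ and $\nabla F(0)$ are $O(1)$, the first term of (8) has Hessian of norm at most $C_\delta K$. The Hessian of $P(\|y\|-R)$ lies between $0$ and $I$, and is at least $I/3$ for $\|y\|\ge2R$. Choosing $A_0$ large gives the Hessian bounds.

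Next, $(s,x)\cdot\nabla H\ge(s-\delta\|x\|)\,\partial_sH$. Since $\gamma_j(s)\le2s_+$, we also have $d\le s+2\delta s_++\delta\|x\|$. The product $(s-\delta\|x\|)\,\partial_sH$ can thus be negative only if $|s|\le\delta\|x\|$, in which case $d\le3\delta\|x\|$. So $(s,x)\cdot\nabla H\ge-C\delta^2\|x\|^2$ at every point.

The penalty terms of $F$ are compositions of $H$ with linear maps, so they obey the same bound. This loss is absorbed by $Kx\cdot\nabla\Omega\ge\|x\|^2-3\beta T\|x\|$. Adding the remaining terms gives

$$y\cdot\nabla F\ge\varepsilon\eta\|y\|^2-C\beta T\|y\|,$$

which is at least $\|y\|$ when $\|y\|\ge R$. The claim for $f$ follows on $R\le\|y\|\le2R$, and beyond that by convexity along rays. ∎

### C. The Chain Decreases $d$

**Lemma 4.** *Suppose a $C^1$ curve satisfies $(\dot s,\dot x)=-\varepsilon\nabla E_0-K\nabla\Omega+(b_0,b)$. Then, for almost every $t$,*

$$\dot d\le b_0+8\delta|b_0|+\delta\|b\|_\infty+\delta|d|-\varepsilon\delta/8 .$$

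*Proof.* For almost every $t$, all the finitely many functions entering (5) are differentiable along the curve. At such a time, a maximum has the same derivative as any function attaining it. Let $i$ attain the maximum in (5), and put $Z=D_i+(s-T)_++|d|$.

*Step 1: sizes.* We claim that

$$N_i\le Z,\qquad1\le r_i\le4Z,\qquad|s-s_i|\le3\Lambda Z.\tag{9}$$

If $s\le s_i-r_i/4$, this follows from $s_i-s+4\Lambda N_i=\delta D_i-d\le Z$.

Otherwise, let $k\ge i$ be the last index with $s\ge s_k-r_k/4$. For $i\le j\le k$ we have $r_j=\gamma_j(s)\le N_i+D_i$. By (4),

$$s-s_i\le\Lambda(N_i+D_i)+(s-T)_+.$$

Inserting this in $4\Lambda N_i=s-s_i+\delta D_i-d$ gives $N_i\le Z$. The other two bounds follow, using $s_i-s\le r_i/4$.

*Step 2: the derivative of $N_i$.* Let $j$ attain $N_i$. If $(u_j)_+$ equals $0$ or $r_j$, it is at an extreme value and its derivative vanishes. Otherwise $x_j=\beta N_i$, $\partial_j\Omega=0$ and $e_j'(z_j)\le\eta x_j$. In both cases,

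$$\dot N_i\ge-\varepsilon\eta Z-\|b\|_\infty/\beta.$$

*Step 3: the derivative of $D_i$.* If $D_i>0$ is attained at $j$, then $u_j=x_j/\beta<r_j$ and $z_j=-\beta D_i$. We have

$$\varepsilon e_j'(z_j)+K\partial_j\Omega\le\varepsilon(z_j+1).$$

For $z_j\ge-4\beta r_j$, this holds because $e_j'(z_j)\le z_j+1$ and $\partial_j\Omega\le0$. For smaller $z_j$, use $e_j'(z_j)\le1-4\beta r_j$ and $\partial_j\Omega\le z_j+3\beta r_j+1<0$. If $D_i=0$, then $\dot D_i=0$. In both cases, for some $\alpha\in[0,8]$,

$$\dot D_i\le\alpha\dot s-\varepsilon D_i+(\varepsilon+\|b\|_\infty)/\beta.$$

*Step 4: the derivative of $s$.* We have $\dot s=b_0-\varepsilon\ell'(s)+\varepsilon\sum_jp_je_j'(z_j)$. At most one $p_j$ is nonzero. For that index, $r_j\le4|s-s_i|\le12\Lambda Z$ and $e_j'\le5\eta\beta r_j$. Also $-\ell'(s)\le2\sigma+\eta|s-s_i|-(s-T)_+$. Since $\eta\beta^2\Lambda\le\delta/\beta$ and $Z\ge1/4$,

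$$\dot s\le b_0-\varepsilon(s-T)_++C\varepsilon\delta Z/\beta.$$

Substituting Steps 2–4 in $\dot d=\dot s-4\Lambda\dot N_i+\delta\dot D_i$ gives

$$\dot d\le b_0+8\delta|b_0|+\delta\|b\|_\infty-\varepsilon\delta(Z-|d|)+C\varepsilon\delta Z/\beta.$$

The lemma follows from $C/\beta\le1/2$ and $Z\ge1/4$. ∎

### D. Leaving the Penalized Region

**Lemma 5.** *There is an absolute constant $t_1$ such that every trajectory of $-\nabla f$ with $\|y(0)\|\le2R$ satisfies the following for all $t\ge t_1$. We have $\|y\|<R$ and $|z_j|\le3\beta r_j$ for all $j$, and near $y(t)$,*

$$f=\varepsilon E_0(s,x)+\tfrac12(\rho-\sigma/\delta)^2+\tfrac12\varepsilon\eta\|w\|^2.\tag{10}$$

*Proof.* We use one observation three times.

(W) *If $v(0)\le2R$, and $\dot v\le-KP'(v)-\sigma$ whenever $v\ge0$, then $v<0$ for $t>2$.*

Indeed, $(v-\sigma/2)_+\le2Re^{-Kt}$, so $v(1)\le\sigma$. After that, $v$ falls at speed at least $\sigma$ whenever it is nonnegative.

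*Step 1: the radius.* By Lemma 3, the ball $\|y\|\le2R$ is forward invariant, and (W) applies to $v=\|y\|-R$. So $f=F$ near $y(t)$ for $t>2$.

*Step 2: positivity of $\rho$.* From then on,

$$\dot\rho=3\partial_sH(s-\rho,x)-2\partial_sH(s+\rho/2,x)-\rho+\sigma/\delta+KP'(\sigma-\rho).$$

If $\rho\le\sigma$, then $d(s+\rho/2,x)\le d(s-\rho,x)+2\sigma$. By Lemma 2(ii), the first two terms then add up to at least $-C\sigma$. Since $\delta$ is small, (W) applies to $v=\sigma-\rho$. Hence $\rho>\sigma$ for $t\ge5$.

*Step 3: rotation in the $(d,\rho)$-plane.* For $t\ge5$, write $(d,\rho)=\omega(\cos\vartheta,\sin\vartheta)$ with $\omega>0$ and $\vartheta\in(0,\pi)$, where $d=d(s,x)$. Let

$$V(d,\rho)=\tfrac12\big[3(d-\rho)_+^2+(2d+\rho)_+^2+\rho^2\big].$$

By (6) and Lemma 2, the hypothesis of Lemma 4 holds with $b_0=-V_d+O(\delta\omega+\sigma)$ and $\|b\|_\infty=O(\delta\omega)$. Therefore

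$$\dot d\le-V_d+C(\delta\omega+\sigma)-\varepsilon\delta/8,\qquad\dot\rho=-V_\rho+O(\delta\omega+\sigma/\delta).$$

Put $\Theta=\rho V_d-dV_\rho$. Since $\rho>\sigma$, almost everywhere

$$\omega^2\dot\vartheta=d\dot\rho-\rho\dot d\ \ge\ \Theta-C\delta\omega^2-C\sigma\omega/\delta+\varepsilon\delta\sigma/8\ \ge\ \Theta-C\delta\omega^2 .$$

The last step uses $\sigma\omega/\delta\le\delta\omega^2+\sigma^2/\delta^3$ and $\sigma\le\varepsilon\delta^4/\beta$. Direct computation gives

$$\Theta=\begin{cases}d^2+2d\rho-\rho^2,&d\ge\rho,\\ 2(\rho^2+d\rho-d^2),&-\rho/2\le d\le\rho,\\ -d\rho,&d\le-\rho/2.\end{cases}$$

Thus $\Theta/\omega^2$ is a continuous function of $\vartheta$ that is positive on $[0,\pi)$ and independent of $\delta$. For small $\delta$, the derivative $\dot\vartheta$ exceeds a positive absolute constant whenever $\vartheta\le7\pi/8$.

After a further time at most $C$, we therefore have $\vartheta\ge5\pi/6$ permanently. This means $d\le-\sqrt3\,\rho<0$, so by (6) both $d(s-\rho,x)$ and $d(s+\rho/2,x)$ are negative. By Lemma 2, both penalty terms vanish and $E=E_0$ near $y(t)$.

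*Step 4: the coordinates.* Now $|x_j|\ge2\beta r_j$ implies that $e_j'(z_j)$ has the sign of $x_j$ and size at least $\eta\beta$. Since $\varepsilon\eta\beta\ge\sigma$, (W) applies to each $v=|x_j|-2\beta r_j$. This gives (10) and $|z_j|\le3\beta r_j$. ∎

### E. Motion along the Chain

Along a gradient trajectory with Hessian $S(t)$, the variational equation is $\dot\xi=-S\xi$.

**Definition 3.** A time interval has *distortion at most $B$* if it carries a piecewise $C^1$ family of symmetric matrices $I\preceq Q(t)\preceq BI$ such that $\xi^\top Q\xi$ is nonincreasing for every solution $\xi$.

Distortions multiply when intervals are concatenated: scale the earlier family by the later bound. If $S\succeq-\lambda(t)I$ with $\lambda\ge0$ continuous, scalar matrices show that the distortion is at most $\exp(2\int\lambda)$. We also need a version of the transverse contraction argument [18].

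**Lemma 6.** *Suppose that on a compact interval the velocity $v$ satisfies $0<v_{\min}\le\|v\|\le v_{\max}$. Suppose also that $\|S\|\le L$, and that $\xi^\top S\xi\ge\mu\|\xi\|^2$ for all $\xi\perp v$, where $0<\mu\le L$. Then the distortion is at most $C(L/\mu)^4(v_{\max}/v_{\min})^2$, whatever the length of the interval.*

*Proof.* Write $\xi=\alpha v+\zeta$ with $\zeta\perp v$. Since $\dot v=-Sv$, differentiation gives

$$\tfrac12\tfrac{d}{dt}\|\zeta\|^2=-\zeta^\top S\zeta,\qquad\dot\alpha=-2v^\top S\zeta/\|v\|^2.$$

So $\|\zeta\|$ decays at rate $\mu$, and the terminal value $\alpha_1$ of $\alpha$ satisfies $v_{\min}|\alpha_1-\alpha(t)|\le(2L/\mu)\|\zeta(t)\|$.

The quantity $v_{\min}^2\alpha_1^2+\|\zeta(t)\|^2$ is a quadratic form in $\xi(t)$ and is nonincreasing. It is at most $C(L/\mu)^2\|\xi\|^2$, and at least $\|\xi\|^2$ divided by $C(L/\mu)^2(v_{\max}/v_{\min})^2$. Rescaling it gives $Q$. ∎

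**Lemma 7.** *Consider a trajectory of $-\nabla E_0$, in time $\tau\ge0$, with $s(0)\ge-R$ and $|z_j|\le3\beta r_j$ throughout. There is $\tau_2\le C\beta^2T/\sigma$ such that $[0,\tau_2]$ has distortion at most $\beta^C$. For $\tau\ge\tau_2$ we have $s\ge T+\sigma/2$ and $\nabla^2E_0\succeq\eta I$.*

*Proof.* Along the trajectory $\eta\le e_j''(z_j)\le1$. We omit the argument $z_j$. The Hessian form at $(\xi_0,\xi)\in\mathbb R\times\mathbb R^n$ is

$$\Big(\ell''-\sum_je_j'\,p_j'\Big)\xi_0^2+\sum_je_j''\,(\xi_j-p_j\xi_0)^2.\tag{11}$$

It is nonnegative off the ramps. Also $\dot z_j=-(1+p_j^2)e_j'-\sigma p_j$, so

$$|z_j|\le3\beta r_je^{-\eta\tau}+8\beta^5\sigma,\qquad\|z\|\le3\beta Te^{-\eta\tau}+8\beta^5\sigma.\tag{12}$$

Let $\tau_1=K/\eta$. Then $\sigma\tau_1=\beta^{-19}$, and $\|z\|\le9\beta^5\sigma$ for $\tau\ge\tau_1$.

*Step 1: the interval $[0,\tau_1]$.* Consecutive ramps are separated by gaps of length at least $3/4$, on which $\dot s=\sigma$. So at most one ramp is visited, say the $j$th, and it cannot be re-entered.

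On that ramp $\dot s=\sigma+p_je_j'$. At a zero of $\dot s$ we get $\ddot s=-p_je_j''e_j'=\sigma e_j''>0$. Hence $s$ has at most two monotone pieces there.

Put $\chi=\beta^{-11}$. Since $p_j|e_j'|\le|\dot s|+\sigma$,

$$|e_j'p_j'|\le\frac{|p_j'\,\dot s|}{p_j+\chi}+\frac{|p_j'|\,(\sigma+\chi|e_j'|)}{p_j+\chi}.$$

The first term integrates to the total variation of $\log(p_j+\chi)$. Because $p_j$ is unimodal, this is at most $4\log(1+8\beta/\chi)$.

For the second term, $h'\ge0$ and boundedness of $h'''$ give $|h''|\le C\sqrt{h'}$, so $|p_j'|\le C\sqrt{\beta p_j}/r_j$. By (12), the term is at most

$$C\beta^6(\sigma+\chi|z_j|)/r_j\le C\beta^6\sigma+C\eta e^{-\eta\tau},$$

whose integral over $[0,\tau_1]$ is at most $C$. By (11), this interval has distortion at most $\beta^C$.

*Step 2: the order of the remaining regions.* After $\tau_1$, the trajectory passes in order through

$$\{s<0\},\quad\{0\le s\le T\},\quad\{T<s<T+\sigma/2\},\quad\{s\ge T+\sigma/2\},$$

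possibly starting in a later region, because $\dot s>0$ at each boundary.

In the first region $\dot s=\sigma+\eta P'(-s)$. Hence $s(\tau_1)\ge-\sigma$, and at most one more unit of time is spent there. In the third region $\dot s\ge\sigma/2$, so at most one unit is spent there too. Both stays have distortion $1$. In the fourth region, (11) gives $\nabla^2E_0\succeq\eta I$.

*Step 3: the region $0\le s\le T$.* Write $p=(p_j)$ and $e'=(e_j')$. The velocity is $v=(\sigma+p\cdot e',\,-e')$, so $v\cdot(1,p)=\sigma$. Since $\|e'\|\le9\beta^5\sigma$ and $\|p\|\le8\beta$,

$$\sigma/(9\beta)\le\|v\|\le C\beta^6\sigma.$$

Let $(\xi_0,\xi)$ be a unit vector orthogonal to $v$, and put $\zeta=\xi-\xi_0p$. Orthogonality reads $\sigma\xi_0=e'\cdot\zeta$. Hence $|\xi_0|\le9\beta^5\|\zeta\|$ and $1\le C\beta^6\|\zeta\|$. The form (11) is then at least

$$\eta\|\zeta\|^2-C\beta^6\sigma\ge\beta^{-17}.$$

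By Lemmas 2(i) and 6, this stay has distortion at most $\beta^C$. During it, $E_0$ falls by at most $2\sigma T$, at rate $\|v\|^2\ge\sigma^2/(81\beta^2)$. It therefore lasts at most $162\beta^2T/\sigma$. ∎

### F. Construction of the Metric

Put $T_*=\beta^{29}KT$, and combine Lemmas 3, 5 and 7 with $\tau=\varepsilon(t-t_1)$. The variables $\rho$ and $w$ decouple in (10) and contract. We obtain the following statement.

(D) *Every trajectory starting in $\|y\|\le2R$ has a time $t'\le T_*$ such that $[0,t']$ has distortion at most $B:=C_\delta\beta^C$, and $\nabla^2f\succeq\varepsilon\eta I\succeq I/T_*$ along the trajectory afterwards.*

Every trajectory enters this ball, by Lemma 3. In the last region of Lemma 7 all coordinates decouple, so every trajectory converges to

$$y^*=(s^*,\ \sigma/\delta,\ \beta r_1,\dots,\beta r_n,\ 0),\qquad P'(s^*-T)=\sigma.\tag{13}$$

Applying Lemma 5 to the constant trajectory shows that $\nabla^2f\succeq\varepsilon\eta I$ on a small open ball $\mathcal B$ centered at $y^*$. This ball is forward invariant.

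**Lemma 8.** *There is a smooth $M$ with $I\preceq M\preceq e^2BI$ that satisfies (2) with $\nu=1/(2T_*)$.*

*Proof.* Let $\Sigma$ be the sphere $\|y\|=2R$. Since $y^*$ is the only critical point and is the minimizer, no nonconstant backward orbit is bounded. By Lemma 3, every nonconstant orbit crosses $\Sigma$ exactly once, transversally. Hence $(t,o)\mapsto\varphi(t,o)$ is a diffeomorphism from $\mathbb R\times\Sigma$ onto the complement of $y^*$.

Fix $o\in\Sigma$, and take $t'$ and $Q$ from (D). Define

$$\tilde Q(t)=\begin{cases}e^2BI,&t<0,\\ e^{2(t'-t)/T_*}Q(t),&0\le t\le t',\\ I,&t>t'.\end{cases}$$

Then $e^{2t/T_*}\xi^\top\tilde Q\xi$ is nonincreasing on $\mathbb R$ for every variational solution $\xi$. Equivalently, in the sense of distributions,

$$\dot{\tilde Q}-S\tilde Q-\tilde QS\preceq-(2/T_*)\tilde Q.$$

Choose $t_o\ge t'+1$ with $\varphi(t_o,o)\in\mathcal B$. Mollify $\tilde Q$ in time at a small radius, less than $1$, to obtain a smooth $Q_o$ with $I\preceq Q_o\preceq e^2BI$. Because $S$ is continuous and $\tilde Q$ is bounded, the error this causes in the last inequality tends to zero uniformly on compact intervals. For a small enough radius,

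$$\dot Q_o-SQ_o-Q_oS\prec-Q_o/T_*\qquad\text{on }[-1,t_o].\tag{14}$$

By continuity, the same function $Q_o$ satisfies (14) along the orbit of every $o'$ in a neighborhood of $o$ in $\Sigma$. Shrink this neighborhood so that $\varphi(t_o,o')\in\mathcal B$. Then the inequality also holds outside $[-1,t_o]$, where $Q_o$ is a constant multiple of $I$ and $S\succeq I/T_*$.

Cover $\Sigma$ by finitely many such neighborhoods, with centers $o_k$, and take a subordinate smooth partition of unity $\pi_k$. Define

$$M(\varphi(t,o))=\sum_k\pi_k(o)\,Q_{o_k}(t),\qquad M(y^*)=I.$$

The weights are constant along orbits and (2) is linear in $M$, so (2) holds. Finally, $M=I$ near $y^*$, so $M$ is smooth. ∎

### G. Proof of Theorem 2

*Membership in the class.* Let $L=C_\delta K$ be the Hessian bound of Lemma 3. By Lemma 8, $f/L\in\mathcal F(2LT_*,\,e\sqrt B)$ for every $n'$. We have $T\le\Lambda q^m$ and $K\le C_\delta\Lambda m$, and $\delta$ is now fixed. Hence, for an absolute constant $A$,

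$$2LT_*\le\Lambda^Am^2q^m,\qquad e\sqrt B\le\Lambda^A.$$

Strong convexity near $y^*$ and outside a ball was shown above. Dividing by $L$ does not affect the information in a query, so we continue with $f$.

*One coordinate per query.* For $1\le i\le n$, consider the open set

$$O_i=\{y:\ |x_j|<\delta\sigma\text{ for all }j\ge i\}\ \cup\ \{y:\ \|y\|>3R\}.$$

On the second part, $f$ is radial. On the first part, Lemma 1 shows that $H$ and the gates do not depend on $x_i,\dots,x_n$. Moreover, for $j>i$,

$$d(\bar s_j,x)\ge\bar s_j-s_i-4\Lambda N_i\ge r_j/8.$$

So $g_j=0$, and $x_j$ enters $F$ only through $\frac12\varepsilon\eta x_j^2$, exactly as a coordinate of $w$ does. Therefore $f=f_i$ on $O_i$, where

$$f_i(y)=f(s,\rho,x_1,\dots,x_i,0,\dots,0,\tilde w),\qquad\|\tilde w\|^2=\|w\|^2+\sum_{j>i}x_j^2.$$

The smooth function $f_i$ depends only on $s,\rho,x_1,\dots,x_i$ and $\|y\|$.

*Random rotation.* We follow the method of [13], [14]. Let $U$ be a Haar-distributed orthogonal matrix of order $n+n'$, with columns $U_j$. Give the algorithm the function $(s,\rho,X)\mapsto f(s,\rho,U^\top X)$, so that $x_j=U_j\cdot X$. Fix its random seed. We may assume that it makes $n-1$ queries $y_1,\dots,y_{n-1}$ and outputs $y_n$.

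Consider an auxiliary run in which the $i$th query is answered using $f_i$. In this run, $y_i$ depends only on $U_1,\dots,U_{i-1}$. Given those columns, each $U_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $n'$. Chebyshev's inequality and a union bound give

$$\Pr\big(y_i\notin O_i\text{ for some }i\le n\big)\le\frac{9n^2R^2}{n'\delta^2\sigma^2}.$$

Take $n'=\lceil36n^2R^2/(\delta\sigma)^2\rceil$, which is polynomial in $\Lambda$ and $q^m$. With probability at least $3/4$, every $y_i$ lies in $O_i$. On that event, the true run equals the auxiliary run by induction, and its output lies in $O_n$.

By (13), $T\le\Lambda r_n$ and $\sum_jr_j^2\le2r_n^2$, we have $\|y^*\|\le\frac32\beta r_n\le R$. Every point of $O_n$ is at distance at least $\beta r_n-1>\frac12\|y^*\|$ from $y^*$. The success probability, averaged over $U$ and the seed, is thus at most $1/4$. It is therefore at most $1/4$ for some fixed $U$. ∎

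### H. Proof of Theorem 1

*Upper bound.* Only (1) is needed. By Proposition 1, $\|\nabla f\|^2\ge2\mu(f-f^*)$ with $\mu=1/(c^2\kappa)$. Under this inequality and $\|\nabla^2f\|\le1$, each unit step of gradient descent multiplies $f-f^*$ by at most $1-\mu$, and $f-f^*\ge\frac\mu2\|y-y^*\|^2$ [2]. Since $f(y_0)-f^*\le\frac12\|y_0-y^*\|^2$, the $k$th iterate satisfies

$$\|y_k-y^*\|^2\le\mu^{-1}e^{-\mu k}\|y_0-y^*\|^2.$$

So $\lceil\mu^{-1}\log(4/\mu)\rceil$ steps suffice.

*Lower bound.* Set $c_0=49^A$, $a=1/(2A)$ and $\Lambda=c^{1/A}\ge49$. Then $q\le2^{1+7/\Lambda}$ and $7/\Lambda\le c^{-a}$. If $\kappa<3c$, the claimed bound is less than $1$, and at least one query is always necessary.

Otherwise, let $m\ge1$ be the largest integer with $cm^2q^m\le\kappa$. Then $m+1\le\log_2\kappa$, so $q^{m+1}>\kappa/(c\log_2^2\kappa)$. The function of Theorem 2 and all its rotations belong to $\mathcal F(\kappa,c)$. Hence

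$$\mathcal N(\kappa,c)\ge n\ge2^m\ge\tfrac12\big(q^{m+1}\big)^{1-7/\Lambda}\ge\frac{\kappa^{\,1-c^{-a}}}{2c\log_2^2\kappa}.$$

Every member of $\mathcal F(\kappa,c)$ satisfies (1), so the same bound holds for the larger IES class. ∎
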